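\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tstd}{\Theta_{\mathrm{std}}}

\title{The Reach of the Graphon NTK: Prescribing the Tangent Kernel Matrix of a Deep ReLU Network via Finitely Many Rewired Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graphon Neural Tangent Kernel (Graphon NTK) predicts how a pruned network trains from the graph limit of its masks. It treats the masks as independent of the weights, although most pruning methods compute them from the weights. We determine how much dependence the prediction tolerates. We study wide Gaussian ReLU networks of fixed depth, with unpruned input and output layers, on a fixed finite set of pairwise non-parallel inputs of equal norm. With at least four hidden layers and graphons bounded away from zero, \emph{every} positive definite matrix is the limiting NTK of some pruning method. The method rewires a number of neurons that does not grow with the width $n$. If the graphons are also bounded away from one, it leaves the law of the masks exactly unchanged. In particular, every such kernel arises from masks distributed as in Random Pruning. The construction is optimal in two respects. Three hidden layers do not suffice in general. It uses $O(n)$ mask edits and $O(n)$ nats of information about the weights, whereas $o(n)$ edits and $o(n)$ nats cannot move the limit. Finally, for GraSP with its signed score and the squared loss, the diagonal of the NTK has order $n^{L-1}$ with $L$ hidden layers, the largest order that any mask permits.
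\end{abstract}

\section{Introduction}

Modern neural networks have far more weights than their tasks appear to need, and pruning is a standard way to remove the surplus. The Lottery Ticket Hypothesis \cite{lth} suggests that good subnetworks are present before training starts. Pruning at Initialisation (PaI) methods such as SNIP \cite{snip}, GraSP \cite{grasp} and Synflow \cite{synflow} try to find them cheaply. A natural goal for theory is to predict, from the pattern of surviving connections, how well a subnetwork will train.

Pham et al.\ \cite{glh} propose to do this with graph limits. Their Graphon Limit Hypothesis says that the masks of a pruning method converge to graphons as the width grows, and their Graphon NTK turns these graphons into a kernel. To derive the kernel, they replace the pruned weights by independent Gaussians whose variances follow the graphon. This discards any dependence between a mask and the weights beneath it. Experiments show that such dependence can matter \cite{lth,zhou,placement}, but they leave two questions open. How much dependence can the Graphon NTK tolerate? Beyond that point, does the graphon still constrain the kernel?

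We answer both questions for the ReLU networks of Section~\ref{sec:setup}, which have width $n$, fixed depth, unpruned outer layers and finitely many inputs. For at least four hidden layers and graphons bounded away from zero, the answer is informally as follows.
\begin{center}
\emph{With $o(n)$ weight-dependent edits to the masks, the Graphon NTK is the only possible limit.\\ With $O(n)$ edits, every positive definite kernel matrix is a possible limit.}
\end{center}
A mask has $n^2$ entries, so these edits are invisible in the graph limit. For Random Pruning they can even be made without changing the law of the masks. No finer description of the masks alone can therefore extend the Graphon NTK to all pruning methods. Our contributions are the following.
\begin{itemize}
\item We extend the Graphon NTK to masks that lie within $o(n)$ arbitrary edits of a mask carrying $o(n)$ nats of information about the weights. The graphons need only have positive in-degrees almost everywhere (Theorem~\ref{thm:rigid}).
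\item For $L\ge4$ hidden layers and graphons bounded away from zero, we realise any positive definite kernel matrix by rewiring boundedly many neurons. Gradient descent follows the prescribed kernel for any fixed number of steps (Theorem~\ref{thm:main}). The bound $L\ge4$ is sharp (Proposition~\ref{prop:depth}).
\item We show that a standard PaI method leaves the kernel scaling altogether. After GraSP with the squared loss, the diagonal of the NTK has order $n^{L-1}$ at every fixed density (Theorem~\ref{thm:grasp}).
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and background. Section~\ref{sec:rigid} gives the lower bound, Section~\ref{sec:main} the matching construction, and Section~\ref{sec:grasp} the result on GraSP. We close with a summary and limitations. Proofs are in the appendices.

\section{Related work}\label{sec:related}

\noindent{\bf Neural network pruning.}
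Zhou et al.\ \cite{zhou} observed that masking can act like training and that signs are central to this. Strong lottery ticket theorems \cite{malach,pensia} show that weight-dependent masks can approximate target \emph{functions}. They do not control the tangent kernel, the law of the mask or the number of edits. Selecting weights by sign is also our basic operation. Ablations that separate connectivity from weights appear in \cite{missing}, and Bertamini et al.\ \cite{placement} give a statistical test for the effect of weight placement. Kumar et al.\ \cite{kumar} derive barriers to PaI from the mutual information between the mask and the \emph{data}. We use the information between the mask and the \emph{initialisation}.

\medskip\noindent{\bf Graphon and graph limit.}
Graphons describe limits of dense graphs \cite{ls,borgs} and were brought to pruning in \cite{glh}. Pham, Ta and Tran-Thanh \cite{followup} later proved convergence of masks for factorised saliency scores, analysed SNIP and GraSP within that model, and derived generalisation bounds from the Graphon NTK. These are the closest works to ours. We take convergence of the masks as given and examine the step from the graphon to the kernel.

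\medskip\noindent{\bf Neural tangent kernel and infinite-width limit.}
The NTK of dense networks is well understood \cite{jacot,arora,yang}. Yang and Wang \cite{yangwang} showed that independent random masks rescale it. Koyuncu \cite{koyuncu} obtained a Gaussian limit for the forward pass after neuronwise magnitude pruning. The methods of \cite{ntt,ntksap} optimise masks numerically to preserve properties of the dense NTK. Simon et al.\ \cite{simon} realise dot-product kernels as NTKs by designing the activation. We keep the activation and the initialisation fixed, and our target need not have any symmetry. Our construction uses a few very large, input-independent activations as biases. Sun et al.\ \cite{massive} observed this mechanism in trained language models, and control of a network through a few edited neurons is familiar from handcrafted backdoors \cite{hong}.

\section{Preliminaries}\label{sec:prelim}

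\subsection{Neural tangent kernel}

Fix inputs $x_1,\dots,x_m\in\R^d$ with $\|x_a\|^2=d$ and $x_a\ne\pm x_b$ for $a\ne b$. For a network $f$ with parameters $\theta$, let $J$ be the matrix with rows $\nabla_\theta f(x_a)$. The NTK is the $m\times m$ matrix $\Theta=JJ^\top$.

Let $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\one\{z>0\}$. Put $\Sigma^0_{ab}=x_a^\top x_b/d$ and, with $Z\sim\mathcal N(0,\Sigma^{l-1})$,
\[
\Sigma^l=\E\,\sigma(Z)\sigma(Z)^\top,\qquad \dot\Sigma^l=\E\,\sigma'(Z)\sigma'(Z)^\top .
\]
Here superscripts index layers. The dense network with $L$ hidden layers has the limiting kernel \cite{jacot,arora}
\[
\Tstd=\sum_{l=1}^{L+1}\Sigma^{l-1}\odot\Gamma^l,\qquad \Gamma^l=\dot\Sigma^l\odot\dots\odot\dot\Sigma^L,\qquad \Gamma^{L+1}=\one\one^\top .
\]
The functions $w\mapsto\sigma(w^\top x_a)$ have kinks on distinct hyperplanes, so they are linearly independent and $\Sigma^1\succ0$. For $l\ge2$ the vector $Z$ then has full support, so $\Sigma^l\succ0$. Hence $\Tstd\succeq\Sigma^L\succ0$.

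\subsection{Graphon and graph limit theory}

A bipartite graphon is a measurable map $[0,1]^2\to[0,1]$. An $n\times n$ mask is identified with the step function that takes its values on the $n^2$ cells of side $1/n$. The labelled cut distance is
\[
d_\square(\mathcal U,\mathcal V)=\sup_{X,Y\subset[0,1]}\Big|\int_{X\times Y}(\mathcal U-\mathcal V)\Big| .
\]
Masks $M=(M^2,\dots,M^L)$ \emph{converge} to $\cW=(\cW^2,\dots,\cW^L)$ if $d_\square(M^l,\cW^l)\to0$ in probability for all $l$, after a permutation of each layer of neurons. The two masks adjacent to a layer use the same permutation. By telescoping, the path densities then converge:
\[
\pi(M):=n^{-L}\one^\top M^L\cdots M^2\one\ \longrightarrow\ \pi(\cW):=\int_{[0,1]^L}\prod_{l=2}^L\cW^l(u_l,u_{l-1})\,du .
\]
A mask is \emph{sampled from} $\cW$ if its entries are independent Bernoulli variables whose means $P^l_{ij}$ are the averages of $\cW^l$ over the cells. Such masks converge to $\cW$, by $L^1$ convergence of the cell averages, Hoeffding's inequality and a union bound over cuts. Random Pruning at density $p$ is the case $\cW^l\equiv p$.

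\section{Graph limit and weight-dependent masks}\label{sec:rigid}

\subsection{Network structure and setup}\label{sec:setup}

The network has $L\ge2$ hidden layers of width $n$ and no biases. Its parameters $\theta=(W^1,\dots,W^L,v)$ have independent $\mathcal N(0,1)$ entries. We mask the matrices between hidden layers, which are those whose graphons are estimated in \cite{glh}. With $A^l=(W^l\odot M^l)/\sqrt n$ for $2\le l\le L$, the forward pass is
\[
z^1=W^1x/\sqrt d,\qquad h^l=\sigma(z^l),\qquad z^l=A^lh^{l-1},\qquad f(x)=v^\top h^L/\sqrt n .
\]
We call $s^l=\sigma'(z^l)$ the gates. The backward pass is $g^L=v$, $\delta^l=s^l\odot g^l$ and $g^{l-1}=(A^l)^\top\delta^l$. The gradients with respect to $W^1$, $W^l$ and $v$ are
\begin{equation}\label{eq:grad}
\frac{\delta^1x^\top}{\sqrt{nd}},\qquad \frac{M^l\odot\delta^l(h^{l-1})^\top}{n},\qquad \frac{h^L}{\sqrt n}.
\end{equation}
Thus $\Theta$ is the kernel that governs training of the retained weights. The formula in \cite{glh} instead differentiates in every entry of the masked matrices and omits the output layer.

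A \emph{pruning method} is any rule, possibly randomised, that produces $M$ from $\theta$ and the data. We write $I(M;\theta)$ for mutual information in nats, and $\operatorname{dist}(M,M')$ for the number of entries in which two masks differ. Limits are taken as $n\to\infty$, with $L$ and the inputs fixed.

\subsection{Graphon neural tangent kernel under weak dependence}

We first record the form that the Graphon NTK takes in this setting.

\begin{proposition}\label{prop:indep}
If $M$ is independent of $\theta$, then $\Theta-\pi(M)\Tstd\to0$ in probability.
\end{proposition}

\begin{remark}
We therefore call $\pi(\cW)\Tstd$ the Graphon NTK. The proposition is the ReLU case of the computation in \cite{glh}, adapted to \eqref{eq:grad}. The scaling for random masks is due to \cite{yangwang}. We include a proof because later arguments use its intermediate steps.
\end{remark}

\begin{theorem}[Lower bound]\label{thm:rigid}
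Let $M$ converge to $\cW$, where $\int_0^1\cW^l(u,u')\,du'>0$ for every $l$ and almost every $u$. Suppose that there are masks $M^\circ$ with
\[
I(M^\circ;\theta)=o(n)\qquad\text{and}\qquad \operatorname{dist}(M,M^\circ)/n\to0\ \text{in probability}.
\]
Then $\Theta\to\pi(\cW)\Tstd$ in probability.
\end{theorem}

\begin{remark}
The edits may be chosen with full knowledge of the weights and the inputs. Bounding each edit by the largest weight would allow only $o(n/\log n)$ of them. Lemma~\ref{lem:edit} removes the logarithm, which is needed to match the construction below.
\end{remark}

Both results are proved in Appendix~\ref{app:rigid}.

\section{Neural tangent kernel with a prescribed limit}\label{sec:main}

\subsection{Realising every positive definite kernel}

\begin{theorem}[Universality]\label{thm:main}
Let $L\ge4$ and $\gamma\in(0,\frac12]$. Let $M^\circ$ be sampled, independently of $\theta$, from graphons $\cW^l\ge\gamma$. For every positive definite $K\in\R^{m\times m}$ there are an integer $N$, independent of $n$, and a pruning method with the following properties.
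\begin{enumerate}
\item[(i)] $M$ agrees with $M^\circ$ except on the connections of at most $N$ neurons, and $I(M;\theta)=O(n)$. In particular, $M$ converges to $\cW$.
\item[(ii)] If also $\cW^l\le1-\gamma$ for all $l$, then $M$ has exactly the law of $M^\circ$ for every $n$.
\item[(iii)] $\Theta\to K$ in probability.
\item[(iv)] The outputs $f(x_a)$ are bounded in probability. For every fixed $R$, $\sup_{\|\theta'-\theta\|\le R}\|J(\theta')-J(\theta)\|\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gd}
By (iv), the kernel $K$ also governs training. Run gradient descent with a fixed step $\eta$ on $\frac12\sum_aD_{aa}(f(x_a)-y_a)^2$, where the diagonal $0/1$ matrix $D$ marks the training inputs. For every fixed $k$, the vectors of predictions satisfy $f_{k+1}=f_k-\eta KD(f_k-y)+o_P(1)$.
\end{remark}

The construction uses two groups of neurons. A few \emph{bias neurons} in layer $L-2$ select their incoming weights by sign, so that their activations are the same multiple of $\sqrt n$ on every input. They favour negative outgoing weights. This switches off almost all of layer $L-1$ and suppresses the original kernel. A few \emph{feature neurons} in layer $L-1$ stay active. They select their outgoing weights so that their backward signals are $\sqrt n$ times prescribed functions of the input. By \eqref{eq:grad}, each weight joining the two groups has a gradient of order one. These finitely many weights carry almost all of the kernel, and a fixed-point argument absorbs the remainder. Appendix~\ref{app:main} gives the details.

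\subsection{Optimality of the construction}

Applying Theorem~\ref{thm:rigid} along subsequences gives the exact order of the cost of changing the kernel.

\begin{corollary}\label{cor:cost}
Let $L$ and $\cW$ be as in Theorem~\ref{thm:main}, and let $K\ne\pi(\cW)\Tstd$ be positive definite. Every pruning method with $M\to\cW$ and $\Theta\to K$ satisfies
\[
\liminf_n\frac{I(M;\theta)}n>0\qquad\text{and}\qquad\liminf_n\frac{\E\operatorname{dist}(M,M^\circ)}n>0
\]
for all masks $M^\circ$ independent of $\theta$. For some such method and some such $M^\circ$, both ratios are bounded.
\end{corollary}

The depth cannot be reduced either, however many entries are edited.

\begin{proposition}\label{prop:depth}
Let $L\le3$, $m=3$ and $x_1+x_2+x_3=0$. For all weights and masks,
\[
\Theta_{11}+\Theta_{22}+\Theta_{33}-2\Theta_{12}+2\Theta_{13}+2\Theta_{23}\ge0 .
\]
Hence the positive definite matrix $ww^\top+\frac12I$, with $w=(1,1,-1)^\top$, is not a limit of such kernels.
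\end{proposition}

\subsection{Kernels compatible with Random Pruning}

Take $L\ge4$ and $\cW^l\equiv p\in(0,1)$. Independent masks give the limit $p^{L-1}\Tstd$, which is the uniform slowdown discussed in \cite{glh}. By Theorem~\ref{thm:main}, masks with the same joint law can give $K=I$, for which one step of size one fits any fixed labels up to $o_P(1)$. They can also give any other positive spectrum and any eigenvectors. Every statistic of the masks, including degrees, path counts and expansion, has the same distribution in all these cases.

For $\cW^l\equiv1$, the theorem says that deleting $O(n)$ weights from a dense network suffices to give it any positive definite limiting kernel. By Theorem~\ref{thm:rigid}, deleting $o(n)$ weights leaves the limit at $\Tstd$.

\section{Neural tangent kernel of GraSP}\label{sec:grasp}

The method of Theorem~\ref{thm:main} is designed for its purpose, but sign selection also occurs in one of the four methods examined in \cite{glh}. Fix labels $y$, and let $\cL=\frac12\sum_a(f(x_a)-y_a)^2$ be the loss of the dense network. GraSP \cite{grasp} keeps the weights with the largest entries of $\theta\odot(\nabla^2\cL\,\nabla\cL)$. We keep a fraction $p$ of the entries of $W^2,\dots,W^L$, ranked either within each layer or jointly. Ties are broken uniformly at random.

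\begin{theorem}[GraSP]\label{thm:grasp}
Let $L\ge2$ and $p\in(0,1)$. For every pruning method, $\Theta_{bb}/n^{L-1}$ is bounded in probability for each $b\le m$. For GraSP, its reciprocal is also bounded in probability.
\end{theorem}

\begin{remark}
Every Graphon NTK is bounded by $\Tstd$, so no choice of graphons describes the network that GraSP returns. If its weights are drawn afresh, Proposition~\ref{prop:indep} applies again. The divergence is thus caused by the dependence between mask and weights. An effect of weight placement for GraSP has been detected empirically at some sparsity levels \cite{placement}.
\end{remark}

The proof is in Appendix~\ref{app:grasp}.

\section{Conclusion}

In our setting, the Graphon NTK survives any $o(n)$ dependence of the masks on the weights, measured in edits or in nats, provided the graphons have positive in-degrees. For at least four hidden layers and graphons bounded away from zero, $O(n)$ dependence produces every positive definite kernel matrix. A theory that covers general weight-dependent pruning must therefore describe masks and weights jointly. GraSP shows that this need arises for a method in common use.

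\section{Limitations and future research directions}

\textbf{Other pruning criteria.} Theorem~\ref{thm:rigid} gives a sufficient condition that is sharp in the worst case. A particular method may violate it and still have a simple kernel. We make no claim about the kernels of SNIP, Synflow or magnitude pruning.

\medskip\noindent\textbf{Growing data sets.} The construction is given all $m$ inputs, including any test inputs. The constant $N$ depends on them and on $K$, $L$ and $\gamma$, and we have not optimised it. The cost of a kernel when $m$ grows with $n$ remains open.

\medskip\noindent\textbf{Other architectures.} The bias neurons rely on ReLU being unbounded, so bounded activations or normalisation layers may have a different threshold. Our convergence results are asymptotic, and we report no experiments.

\appendix

\section{Details on the Graphon NTK under weak dependence}\label{app:rigid}

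We write $\|\cdot\|$ for Euclidean and operator norms, and $\|u\|_n=\|u\|/\sqrt n$ for $u\in\R^n$. For an input $x$, $z^l(x)\in\R^n$ lists the values over neurons. For a neuron $i$, $z^l_i\in\R^m$ lists the values over inputs. The same applies to $h,s,g,\delta$. The abbreviation whp means with probability tending to one. The three blocks in \eqref{eq:grad} have Frobenius norms at most
\begin{equation}\label{eq:blocks}
\|\delta^1\|_n,\qquad \|\delta^l\|_n\|h^{l-1}\|_n,\qquad \|h^L\|_n .
\end{equation}

We use the following standard facts \cite{blm,vershynin}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $n\times n$ matrix with i.i.d.\ centred sub-Gaussian entries has norm $O_P(\sqrt n)$, and $\E\|W\|\le2\sqrt n$ in the standard Gaussian case. For a fixed mask, $W\odot M$ is a conditional expectation of $W$, so $\E\|W\odot M\|\le2\sqrt n$ too. Consequently
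\begin{equation}\label{eq:op}
\|A^l\|\le3\quad\text{whp, if $M^l$ is independent of $W^l$.}
\end{equation}

\subsection{Independent masks (proof of Proposition~\ref{prop:indep})}

It suffices to treat an arbitrary deterministic sequence of masks. Choosing the worst mask at each width then gives uniformity, and we can condition on $M$. Define vectors in $[0,1]^n$ by
\[
\alpha^1=\beta^L=\one,\qquad \alpha^l=M^l\alpha^{l-1}/n,\qquad \beta^{l-1}=(M^l)^\top\beta^l/n .
\]
Then $\langle\alpha^l,\beta^l\rangle/n=\pi(M)$ for every $l$.

\paragraph{Forward propagation.}
Given the earlier layers, the $z^l_i$ are independent with laws $\mathcal N(0,C^l_i)$, where $C^1_i=\Sigma^0$ and $C^l_i=\frac1n\sum_jM^l_{ij}h^{l-1}_j(h^{l-1}_j)^\top$. By Jensen's inequality and induction, each moment of $z^l_i$ is bounded uniformly in $i$ and $n$. We claim that, in $L^2$ and uniformly in $i$ and in deterministic $\omega\in[0,1]^n$,
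\begin{equation}\label{eq:fwd}
C^l_i-\alpha^l_i\Sigma^{l-1}\to0,\quad
\frac1n\sum_j\omega_j\big(h^l_j(h^l_j)^\top-\alpha^l_j\Sigma^l\big)\to0,\quad
\frac1n\sum_j\omega_j\alpha^l_j\big(s^l_j(s^l_j)^\top-\dot\Sigma^l\big)\to0 .
\end{equation}
The first statement is trivial for $l=1$. Assume it for $l$. Both averages are within $O(n^{-1/2})$ in $L^2$ of their conditional means. The map $C\mapsto\E_{\mathcal N(0,C)}\sigma(Z)\sigma(Z)^\top$ is continuous and homogeneous of degree one. With the moment bounds, this gives the second statement. The corresponding map for $\sigma'$ is bounded, scale invariant, and continuous at matrices with positive diagonal. Terms with $\alpha^l_j\le\epsilon$ contribute $O(\epsilon)$, so the third statement follows. The second statement with $\omega=M^{l+1}_{i\cdot}$ is the first for $l+1$.

\paragraph{Decoupling.}
We use Gaussian conditioning, as in \cite{arora,yang}. Let $\Pi^l_i$ be the orthogonal projection onto the span of the $m$ vectors $M^l_{i\cdot}\odot h^{l-1}(x_a)$. With fresh standard Gaussian matrices $V^l$, set
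\[
\tilde W^l_{i\cdot}=(I-\Pi^l_i)W^l_{i\cdot}+\Pi^l_iV^l_{i\cdot},\qquad \tilde A^l=(\tilde W^l\odot M^l)/\sqrt n,\qquad E^l=A^l-\tilde A^l .
\]
Then $\E\|E^l\|_F^2\le2m$. Given all matrices of earlier layers, $\tilde W^l$ is standard Gaussian and independent of $z^l$, whose conditional law depends only on $z^{l-1}$. It follows that $\tilde W^{l+1},\dots,\tilde W^L,v$ are independent standard Gaussians, jointly independent of $(E^l,z^1,\dots,z^L)$.

Define $\tilde g^L=v$, $\tilde\delta^l=s^l\odot\tilde g^l$ and $\tilde g^{l-1}=(\tilde A^l)^\top\tilde\delta^l$. Condition on the forward pass, $E^l$ and $\tilde\delta^{l+1}$. The $\tilde g^l_j$ are then independent centred Gaussians with covariances $\frac1n\sum_iM^{l+1}_{ij}\tilde\delta^{l+1}_i(\tilde\delta^{l+1}_i)^\top$, or $\one\one^\top$ if $l=L$. Hence all their moments are bounded, and a conditional second moment bound gives $\|(E^l)^\top\tilde\delta^l(x)\|=O_P(1)$. Since
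\[
g^{l-1}-\tilde g^{l-1}=(A^l)^\top(\delta^l-\tilde\delta^l)+(E^l)^\top\tilde\delta^l ,
\]
backward induction with \eqref{eq:op} yields
\begin{equation}\label{eq:dec}
\|g^l(x_a)-\tilde g^l(x_a)\|=O_P(1).
\end{equation}

\paragraph{Backward propagation.}
We claim that, for deterministic $\omega\in[0,1]^n$,
\begin{equation}\label{eq:bwd}
\frac1n\sum_j\omega_j\alpha^l_j\,\tilde\delta^l_j(\tilde\delta^l_j)^\top=\frac1n\sum_j\omega_j\alpha^l_j\beta^l_j\,\Gamma^l+o_P(1).
\end{equation}
For $l=L$ this follows from \eqref{eq:fwd} by averaging over $v$. For $l<L$, the left side is within $o_P(1)$ of its conditional mean
\[
\frac1n\sum_i\tilde\delta^{l+1}_i(\tilde\delta^{l+1}_i)^\top\odot\frac1n\sum_jM^{l+1}_{ij}\omega_j\alpha^l_j\,s^l_j(s^l_j)^\top .
\]
Choose $\omega'\in[0,1]^n$ with $\omega'_i\alpha^{l+1}_i=\frac1n\sum_jM^{l+1}_{ij}\omega_j\alpha^l_j$. By \eqref{eq:fwd} and Cauchy--Schwarz, the inner average can be replaced by $\omega'_i\alpha^{l+1}_i\dot\Sigma^l$. The claim for $l+1$ and $\omega'$ now gives \eqref{eq:bwd}.

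The contribution of $W^l$ to $\Theta$ is $\frac1n\sum_i\delta^l_i(\delta^l_i)^\top\odot C^l_i$. Since $\max_i\|C^l_i\|=O_P(1)$, equations \eqref{eq:fwd}--\eqref{eq:bwd} show that it equals $\pi(M)\,\Gamma^l\odot\Sigma^{l-1}+o_P(1)$. By \eqref{eq:fwd}, the contribution of $v$ is $\pi(M)\Sigma^L+o_P(1)$. \qed

\subsection{Stability of the Jacobian}

A random vector $u\in\R^n$ is \emph{flat} if $\max_{|F|\le\epsilon_nn}\|u\odot\one_F\|_n=o_P(1)$ for every sequence $\epsilon_n\to0$. It is \emph{separated} if $\#\{i:|u_i|\le\epsilon_n\}=o_P(n)$ for every such sequence. Both properties survive perturbations that are $o_P(1)$ in $\|\cdot\|_n$.

Suppose that $u=Rw$, where $\|R\|=O_P(1)$ and $w$ is a standard Gaussian vector independent of $R$. Then $\frac1n\sum_iu_i^4=O_P(1)$, so $u$ is flat by Cauchy--Schwarz. In particular, every $g^l(x_a)$ is flat if $v$ is independent of the rest of the network and all $\|A^l\|$ are $O_P(1)$.

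\begin{lemma}\label{lem:stable}
Let $(\theta,M)$ be a random network with $\|W^1\|/\sqrt n$, $\|A^l\|$ and $\|v\|_n$ all $O_P(1)$. Let $S$ be a random set of neurons, possibly empty. Suppose that every $z^l(x_a)$ is separated, and that every $g^l(x_a)$ is flat once its coordinates in $S$ are set to zero. Let $\epsilon_n\to0$. Then $\|\hat J-J\|=o_P(1)$ uniformly over all networks $(\hat\theta,\hat M)$ such that:
\begin{enumerate}
\item[(a)] $\|\hat W^1-W^1\|/\sqrt n$, $\|\hat A^l-A^l\|$, $\|\hat v-v\|_n$ and $\operatorname{dist}(\hat M,M)/n$ are at most $\epsilon_n$;
\item[(b)] the neurons of $S$ have the same gates and incoming mask entries in both networks.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an input. Forward induction gives $\|\hat z^l-z^l\|_n=O_P(\epsilon_n)$. A gate can change only if $|z^l_i|\le\sqrt{\epsilon_n}$ or $|\hat z^l_i-z^l_i|\ge\sqrt{\epsilon_n}$. The set $F$ of changed gates therefore has size $o_P(n)$, and it avoids $S$. Since
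\[
\|\hat\delta^l-\delta^l\|_n\le\|\hat g^l-g^l\|_n+\|g^l\odot\one_F\|_n ,
\]
flatness and backward induction give $\|\hat\delta^l-\delta^l\|_n=o_P(1)$. Changing the factor $M^l$ in \eqref{eq:grad} costs at most $\|\delta^l\odot\one_{F'}\|_n\|h^{l-1}\|_n=o_P(1)$, where $F'$ is the set of edited rows. Now apply \eqref{eq:blocks}. All these bounds depend on the second network only through $\epsilon_n$.
\end{proof}

\subsection{Few edits and little information (proof of Theorem~\ref{thm:rigid})}

\begin{lemma}\label{lem:edit}
Let $W$ be an $n\times n$ standard Gaussian matrix and $1\le k\le n$. With probability at least $1-1/n$, every $D\in\{-1,0,1\}^{n\times n}$ with at most $k$ non-zero entries satisfies $\|W\odot D\|\le C\sqrt{k\log(en/k)}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For unit vectors $u,w$, let $F_{u,w}(W)=\max_Du^\top(W\odot D)w$. This function is $1$-Lipschitz. By Cauchy--Schwarz it is at most $(k\sum_{ij}u_i^2w_j^2W_{ij}^2)^{1/2}$, so its mean is at most $\sqrt k$.

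Take a $\frac14$-net of size at most $9^k$ in the unit sphere of each $k$-dimensional coordinate subspace. Each $D$ is supported on a $k\times k$ submatrix. Hence $\|W\odot D\|\le2\max F_{u,w}$, where the maximum runs over at most $(9en/k)^{2k}$ pairs of net points. Apply Gaussian concentration with $t^2=6k\log(9en/k)$. The total failure probability is at most $(9en/k)^{-k}\le1/n$.
\end{proof}

Talagrand's inequality \cite{talagrand} states that any law $\mu$ on a Euclidean space can be coupled with the standard Gaussian law $\mathcal N$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N)$. Apply it to the law of $\theta$ given each value of $M^\circ$. This produces a standard Gaussian $\theta'$, \emph{independent} of $M^\circ$, with
\[
\E\|\theta-\theta'\|^2\le2I(M^\circ;\theta)=o(n).
\]
We apply Lemma~\ref{lem:stable} with first network $(\theta',M^\circ)$, second network $(\theta,M)$ and $S=\emptyset$. In each layer,
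\[
W\odot M-W'\odot M^\circ=W\odot(M-M^\circ)+(W-W')\odot M^\circ .
\]
The first term has norm $o_P(\sqrt n)$ by Lemma~\ref{lem:edit} with a suitable $k=o(n)$. The second has Frobenius norm $o_P(\sqrt n)$. So (a) holds whp for some $\epsilon_n\to0$. The norm bounds and flatness hold for $(\theta',M^\circ)$ by independence.

It remains to check separation. The masks $M^\circ$ also converge to $\cW$. For graphons $\mathcal U,\mathcal V$ and a function $0\le\alpha\le1$, the function $\int(\mathcal U-\mathcal V)(\cdot,u')\alpha(u')\,du'$ has $L^1$ norm at most $2d_\square(\mathcal U,\mathcal V)$. By induction, the relabelled step function of $\alpha^l$ converges in $L^1$, in probability, and the degree assumption makes its limit positive almost everywhere. By \eqref{eq:fwd}, $z^l_i(x_a)$ is conditionally Gaussian with variance $\alpha^l_i\Sigma^{l-1}_{aa}+o_P(1)$, uniformly in $i$. Hence $z^l(x_a)$ is separated.

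The two Jacobians thus differ by $o_P(1)$, and Proposition~\ref{prop:indep} completes the proof. \qed

\section{Details on prescribed kernels}\label{app:main}

Sections~\ref{app:tools}--\ref{app:train} prove Theorem~\ref{thm:main}. We choose integers $q$, $r$ and $T$ in this order and hold them fixed as $n\to\infty$, until the last step. The letter $C$ denotes constants that depend only on the inputs, $L$ and $\gamma$.

\subsection{Redrawing mask entries}\label{app:tools}

Let $Q^l_{ij}=\min(P^l_{ij},1-\gamma)\in[\gamma,1-\gamma]$ and $\kappa=\sqrt{2/\pi}$. To \emph{redraw} an entry with \emph{tilt} $t\in[-\gamma,\gamma]$ is to set it to one with probability $Q^l_{ij}+t\operatorname{sign}(W^l_{ij})$, using fresh randomness. Our tilts will always be functions of variables independent of the weights whose entries are being redrawn. Given those variables, the redrawn pairs $(W^l_{ij},M^l_{ij})$ are independent, and
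\begin{equation}\label{eq:tilt}
\Pb(M^l_{ij}=1)=Q^l_{ij},\qquad \E[W^l_{ij}M^l_{ij}]=\kappa t .
\end{equation}

Call a family $u_1,\dots,u_n\in\R^m$ \emph{$\epsilon$-spanning} if
\[
G:=\frac1n\sum_ju_ju_j^\top\one\{\|u_j\|\le1/\epsilon\}\succeq\epsilon I .
\]
Setting boundedly many members to zero leaves it $\epsilon/2$-spanning for large $n$. Given $\xi\in\R^m$ with $\|\xi\|\le\kappa\gamma\epsilon^2$, the tilts $t_j=\kappa^{-1}u_j^\top G^{-1}\xi\,\one\{\|u_j\|\le1/\epsilon\}$ lie in $[-\gamma,\gamma]$. Redraw a row or column $(M_j)$, with weights $(W_j)$, using these tilts. If $\frac1n\sum_j\|u_j\|^2=O_P(1)$, then \eqref{eq:tilt} and Chebyshev's inequality give
\begin{equation}\label{eq:steer}
\frac1n\sum_jW_jM_ju_j=\xi+o_P(1).
\end{equation}
We call this \emph{steering $(u_j)$ to $\xi$}. The next lemma supplies spanning families.

\begin{lemma}\label{lem:span}
Let $(u_j)$ be a fixed $\epsilon$-spanning family with $\frac1n\sum_j\|u_j\|^2\le\Lambda$. Let $z_i=b_i+\zeta_i$, where $\zeta_i=n^{-1/2}\sum_jW_{ij}M^\circ_{ij}u_j$. Assume that the $b_i$ are independent of each other and of $(\zeta,M^\circ)$, and that $\E\|b_i\|^2\le\Lambda$. Then:
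\begin{enumerate}
\item[(a)] whp, all $\zeta_i$ are Gaussian given $M^\circ$ with covariance between $\frac12\gamma\epsilon I$ and $\Lambda I$;
\item[(b)] for each $a$, the vector of $a$-th coordinates of the $z_i$ is separated;
\item[(c)] if $v$ is an independent standard Gaussian vector, then $(\sigma(z_i))$ and $(v_i\sigma'(z_i))$ are whp $\epsilon'$-spanning, where $\epsilon'>0$ depends only on $\epsilon,\Lambda,\gamma,m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The covariance of $\zeta_i$ is $\frac1n\sum_jM^\circ_{ij}u_ju_j^\top\preceq\Lambda I$. Its terms with $\|u_j\|\le1/\epsilon$ are bounded and have total mean at least $\gamma\epsilon I$. Hoeffding's inequality and a union bound over $i$ give (a).

Given such an $M^\circ$, the $z_i$ are independent. Their one-dimensional marginal densities are uniformly bounded above, which gives (b). Their joint densities are uniformly bounded below on each compact set. So for each $a$, whp a fixed positive fraction of the indices $i$ have $v_i\in(1,2)$, the $a$-th coordinate of $z_i$ in $(1,2)$, and all its other coordinates negative. For these $i$, both vectors in (c) are multiples of the $a$-th basis vector by a number in $(1,2)$.
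\end{proof}

We apply the lemma conditionally on earlier layers. Consider first the network with mask $M^\circ$. The $h^1_j$ are i.i.d.\ with second moment $\Sigma^1\succ0$, so they are whp $\epsilon$-spanning for some $\epsilon>0$. Also $z^1(x_a)$ is separated. By \eqref{eq:op} and the lemma, every layer of this network has separated pre-activations. Whp its activations satisfy $\|h^l(x_a)\|_n\le C$ and are $\epsilon_0$-spanning, for some fixed $\epsilon_0\in(0,1)$.

The construction below needs certain events that hold whp. If one of them fails, we use zero tilts in the affected step, or take $S=\emptyset$ if $S$ cannot be found. For $n<q$ we take $M=M^\circ$.

\subsection{Forward propagation: bias neurons}

Put $\ell=L-2\ge2$ and $c=\kappa\gamma\epsilon_0^2/\sqrt m$. Let $B$ consist of the first $q$ neurons of layer $\ell$. For each $j\in B$, redraw row $j$ of $M^\ell$ by steering the activations of layer $\ell-1$ to $c\one$. By \eqref{eq:steer},
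\begin{equation}\label{eq:hub}
h^\ell_j/\sqrt n=c\one+o_P(1)\qquad(j\in B).
\end{equation}
The other neurons of layer $\ell$ are unchanged. Next, redraw all entries in the columns $B$ of $M^{L-1}$ with tilt $-\gamma$. Whp, the parts of $A^\ell$ and $A^{L-1}$ that were not redrawn have norm at most $3$, and the whole matrices have norm at most $3+2\sqrt q$.

Condition on the layers up to $\ell$ and on $M^\circ$, within the high-probability events above. The vectors $z^{L-1}_i=b_i+\zeta_i$ are then independent, where $b_i$ is the contribution of $B$. Each coordinate of $b_i$ is a sum of $q$ independent terms with sub-Gaussian norm at most $C$ and mean at most $-\kappa\gamma c/2$. Each coordinate of $\zeta_i$ is an independent centred Gaussian of variance at most $C$. The sub-Gaussian tail bound gives
\[
\Pb\big(z^{L-1}_i(x_a)>t\big)\le Ce^{-(q+t)/C}\qquad(t\ge0).
\]
By Chebyshev's inequality, whp
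\begin{equation}\label{eq:dead}
\|s^{L-1}(x_a)\|_n^2+\|h^{L-1}(x_a)\|_n^2\le Ce^{-q/C}\qquad\text{for all }a .
\end{equation}
Lemma~\ref{lem:span} applies to this layer, with the activations of $B$ replaced by zero in the family $(u_j)$. So $z^{L-1}(x_a)$ is separated, and $(h^{L-1}_i)$ is whp spanning with a constant that depends on $q$.

\subsection{Backward propagation: feature neurons}

Let $S$ consist of the first $2rm$ neurons $i$ of layer $L-1$ such that
\[
M^{L-1}_{ij}=1\ \text{ for all }j\in B,\qquad z^{L-1}_i\in[T,T+1]^m .
\]
With conditional probability at least $(\gamma/2)^q$, neuron $i$ is joined to all of $B$ by weights in $[-1,1]$. In that case $b_i$ is bounded. By Lemma~\ref{lem:span}(a), the neurons therefore qualify independently with probability bounded below. Hence $S$ exists whp and $\max S=O_P(1)$.

\paragraph{The reference network.}
Temporarily set the columns $S$ of $M^L$ to zero, and call the result the reference network. Until the end of Section~\ref{app:train}, signals without hats refer to it. Its masks do not depend on $v$. Since $S$ is determined by the layers up to $L-1$, the network is independent of the columns $S$ of $W^L$, given $S$.

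By Lemma~\ref{lem:span}, $z^L(x_a)$ is separated and $(\delta^L_k)$ is whp $\epsilon_1$-spanning. The constant $\epsilon_1$ depends on $q$ but not on $r$ or $T$, because only boundedly many activations were removed.

We have $\delta^{L-1}(x_a)=Rv$ for a matrix $R$ independent of $v$. Whp $\|R\|\le3$, and $R$ has rank at most $Ce^{-q/C}n$ by \eqref{eq:dead}. Concentration of the $\chi^2$ distribution now shows that, whp,
\begin{equation}\label{eq:nu}
\|h^{L-1}(x_a)\|_n+\|\delta^{L-1}(x_a)\|_n\le\nu:=Ce^{-q/C}.
\end{equation}

\paragraph{A family of Jacobians.}
Let $\Psi\in\R^{m\times m}$ have columns $\psi_1,\dots,\psi_m$. Assign vectors $\xi_i$ to the neurons $i\in S$, in a fixed order, so that each of the $2m$ vectors $\pm\psi_a/\sqrt{2r}$ is used $r$ times. Then
\begin{equation}\label{eq:xi}
\sum_{i\in S}\xi_i=0,\qquad\sum_{i\in S}\xi_i\xi_i^\top=\Psi\Psi^\top .
\end{equation}
In the reference network $\delta^{L-1}_i=0$ for $i\in S$. Replace these values by $\sqrt n\,\xi_i$, continue the backward pass, and let $J_\Psi$ be the matrix given by \eqref{eq:grad}. It is affine in $\Psi$. We claim that whp, simultaneously for all $\Psi$,
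\begin{equation}\label{eq:key}
\big\|J_\Psi J_\Psi^\top-qc^2\,\Psi\Psi^\top\big\|\le C\big(q^2\nu^2+\|\Psi\|^2\big).
\end{equation}

The weight from $j\in B$ to $i\in S$ gives the column $\xi_i\odot h^\ell_j/\sqrt n$ of $J_\Psi$. By \eqref{eq:hub} and \eqref{eq:xi}, these columns contribute $qc^2\Psi\Psi^\top$, with an error $o_P(1)\|\Psi\|^2$. It remains to bound the matrix of the other columns by $C(q\nu+\|\Psi\|)$.

By \eqref{eq:blocks}, \eqref{eq:nu} and the bounds on $A^\ell$ and $A^{L-1}$, we have $\|J_0\|\le Cq\nu$. The difference $J_\Psi-J_0$ vanishes on $W^L$ and $v$. On the weights from outside $B$ into $S$ it has norm at most $C\|\Psi\|$. For the lower layers, the replacement adds to $g^\ell(x_a)$ the vector
\begin{equation}\label{eq:source}
\sum_{i\in S}(\xi_i)_a\,(W^{L-1}\odot M^{L-1})_{i\cdot} .
\end{equation}
Outside $B$ this vector has $\|\cdot\|_n$-norm at most $3\|\Psi\|$. That part propagates only through entries that were not redrawn, so it contributes at most $C\|\Psi\|$. On $B$ the vector has Euclidean norm $O_P(1)\|\Psi\|$, because $\max S=O_P(1)$. That part contributes $o_P(1)\|\Psi\|$. This proves \eqref{eq:key}.

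\paragraph{Solving for the target.}
Let $\lambda$ be the smallest eigenvalue of $K$. Let $\mathcal K$ be the compact convex set of symmetric $K'$ with $\|K'-K\|\le\lambda/2$. For $K'\in\mathcal K$ put $\Psi(K')=(K'/(qc^2))^{1/2}$, so that $\|\Psi(K')\|^2\le2\|K\|/(qc^2)$. Fix $q$ so large that the right side of \eqref{eq:key} is at most $\lambda/2$ for all these matrices. Whp, the continuous map
\[
K'\longmapsto K+K'-J_{\Psi(K')}J_{\Psi(K')}^\top
\]
then sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, at which $J_\Psi J_\Psi^\top=K$. To make a measurable choice, we take the first point of a fixed dense sequence in $\mathcal K$ for which $\|J_\Psi J_\Psi^\top-K\|\le1/n$.

Fix $r$ so large that $\|\xi_i\|\le\kappa\gamma\epsilon_1^2$ for every $K'\in\mathcal K$. For each $i\in S$, redraw column $i$ of $M^L$ by steering $(\delta^L_k)$ to $\xi_i$. The tilts depend only on the reference network and $S$, as required for \eqref{eq:tilt}. This completes the mask. We mark the signals of the final network with hats.

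\subsection{The mask and the kernel (proof of parts (i)--(iii))}

Only connections of the $N=q+2rm$ neurons in $B\cup S$ are redrawn. Since $M^\circ$ is independent of $\theta$,
\[
I(M;\theta)\le I(M;\theta\mid M^\circ)\le H(M\mid M^\circ)\le2Nn\log2+N\log(n+1).
\]
This proves (i).

If $\cW^l\le1-\gamma$, then $Q=P$. Condition on the weights and masks of the layers before $l$. The set of entries of $M^l$ to be redrawn is then fixed, and the other entries are independent with means $P^l_{ij}$. Condition on these as well, and on all variables that determine the tilts. By \eqref{eq:tilt}, the redrawn entries are still independent with means $P^l_{ij}$. So $M^l$ has the required product law given the earlier masks, which proves (ii).

The final and reference forward passes agree up to layer $L-1$. For each input,
\[
\hat z^L=z^L+e,\qquad e=\sum_{i\in S}h^{L-1}_i(x_a)\,\hat A^L_{\cdot i},\qquad\|e\|=O_P(1).
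\]
By separation, the gates of layer $L$ change on a set $F$ of size $o_P(n)$. Hence $\|\hat\delta^L-\delta^L\|_n\le\|v\odot\one_F\|_n=o_P(1)$. The neurons of $S$ are active on every input. By \eqref{eq:steer}, $\hat\delta^{L-1}$ is therefore within $o_P(1)$, in $\|\cdot\|_n$, of the vector used to define $J_\Psi$. All matrices $\hat A^l$ have norm $O_P(1)$, so the same holds in the lower layers. The restored entries of $M^L$ add a block of norm at most $\|v\|_n\|h^{L-1}\odot\one_S\|_n=o_P(1)$. Thus $\hat J=J_\Psi+o_P(1)$, which proves (iii).

\subsection{Training dynamics (proof of part (iv))}\label{app:train}

ReLU is linear on each coordinate whose gate does not change. Therefore
\[
\hat f(x_a)-f(x_a)=\frac{\langle\delta^L,e\rangle}{\sqrt n}+O\big(\|v\odot\one_F\|_n\|e\|\big)=\sum_{i\in S}(\xi_i)_a\,h^{L-1}_i(x_a)+o_P(1).
\]
The activations lie in $[T,T+1]$ and $\sum_i\xi_i=0$. The last sum is thus at most $\sum_i\|\xi_i\|\le2rm$ in absolute value, whatever $T$ is. The reference output $f(x_a)$ is conditionally a centred Gaussian, whp of variance at most $9\nu^2$.

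We next check the hypotheses of Lemma~\ref{lem:stable} for the final network and the set $S$. The norm bounds and separation have been shown. The reference vectors $g^l(x_a)$ are flat, so $\hat g^L$ is flat and $\hat g^{L-1}$ is flat outside $S$. For $l\le\ell$, up to $o_P(1)$, the vector $\hat g^l-g^l$ is the image of \eqref{eq:source} under a matrix $R$ of norm $O_P(1)$ determined by the layers up to $\ell$.

Fix an index $i$. The part of row $i$ of $W^{L-1}\odot M^{L-1}$ outside $B$ is a Gaussian vector multiplied by an independent mask, and it is independent of $R$. Its image is therefore flat. The part on $B$ has Euclidean norm $O_P(1)$. As $\max S=O_P(1)$, a union bound over a fixed number of indices shows that $\hat g^l$ is flat.

Changing $\theta$ by at most a fixed $R_0$ in Euclidean norm gives $\|\Delta z^1\|\le R_0$ and
\[
\|\Delta z^l\|\le\big(\|A^l\|+R_0/\sqrt n\big)\|\Delta z^{l-1}\|+R_0\|h^{l-1}\|_n\qquad(2\le l\le L-1).
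\]
Whp, then, $\|\Delta z^{L-1}\|\le C_qR_0$, where $C_q$ does not depend on $T$ or $R_0$. On the ball of radius $T/(2C_q)$ the neurons of $S$ stay active. By Lemma~\ref{lem:stable}, the Jacobian changes by $o_P(1)$ uniformly on this ball.

For each integer $T$ there is consequently an $n_T$ such that, for $n\ge n_T$, the following hold with probability at least $1-1/T$:
\begin{itemize}
\item the kernel is within $1/T$ of $K$;
\item the Jacobian changes by at most $1/T$ on the ball of radius $T/(2C_q)$;
\item $|\hat f(x_a)-f(x_a)|\le2rm+1$ and $\|h^L(x_a)\|_n\le3\nu$ for all $a$.
\end{itemize}
At width $n$, use the largest $T\le n$ with $n_T\le n$, or $T=1$ if there is none. Then $T\to\infty$, which gives (iv) and preserves (iii). Parts (i) and (ii) hold with the same $N$. \qed

For Remark~\ref{rem:gd}, integrate the Jacobian along the segment between consecutive iterates. Induction on $k$, using (iv), gives $\|\theta_k-\theta\|=O_P(1)$ and $f_{k+1}-f_k=J(\theta)(\theta_{k+1}-\theta_k)+o_P(1)$. Substituting the gradient step and using (iii) gives the stated recursion.

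\subsection{Three hidden layers (proof of Proposition~\ref{prop:depth})}

Let $\Phi(u)=(u_1-u_2)^2+u_3^2+2u_3(u_1+u_2)$. The expression in the proposition is the sum of $\Phi(u)$ over the columns $u$ of $J$. If some coordinate of $u$ vanishes, then $\Phi(u)$ is a square. If all coordinates have the same sign, then $\Phi(u)\ge0$ as well.

Since $x_1+x_2+x_3=0$, each neuron of the first layer is inactive on some input. By \eqref{eq:grad}, every column belonging to $W^1$ or $W^2$ has a zero coordinate. The coordinates of the column of $W^L_{ij}$ are non-negative multiples of $v_i$, and the columns of $v$ are non-negative. For $L\le3$ this covers all parameters. At $ww^\top+\frac12I$ the expression equals $-3+\frac32<0$. \qed

\section{Details on GraSP (proof of Theorem~\ref{thm:grasp})}\label{app:grasp}

For any mask, $\|A^l\|\le\|W^l\|_F/\sqrt n=O_P(\sqrt n)$. Each bound in \eqref{eq:blocks} involves at most $L-1$ such factors, which proves the upper bound. For the lower bound, fix $x=x_b$. Signals without hats now refer to the dense network, as do $J$ and $\Theta$.

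\paragraph{The scores.}
Whp no pre-activation vanishes, so the gates are constant near $\theta$. There $f(x_a)$ is $\sqrt n$ times a product of $v^\top/\sqrt n$, the $A^l$, $W^1/\sqrt n$, diagonal gate matrices and a unit vector. Each factor has norm $O_P(1)$. A derivative in a unit direction replaces one factor by a factor of norm at most $n^{-1/2}$. Hence $\|\nabla^2f(x_a)\|=O_P(n^{-1/2})$, as in \cite{liu}. With $\chi=\Theta(f-y)$, we obtain
\[
\|\nabla^2\cL\,\nabla\cL-J^\top\chi\|=O_P(n^{-1/2}).
\]
By Proposition~\ref{prop:indep} and \eqref{eq:fwd}, $\Theta\to\Tstd\succ0$ and $f$ converges in law to $\mathcal N(0,\Sigma^L)$. So $\chi_b$ has a non-degenerate Gaussian limit, and $1/|\chi_b|=O_P(1)$. Multiply all scores by $n/|\chi_b|$, which preserves the ranking. The score of $W^l_{ij}$ becomes
\begin{equation}\label{eq:score}
W^l_{ij}\Big(\sum_a\frac{\chi_a}{|\chi_b|}\,\delta^l_i(x_a)h^{l-1}_j(x_a)+R^l_{ij}\Big),\qquad\|R^l\|_F=O_P(\sqrt n).
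\end{equation}
By Cauchy--Schwarz, the average absolute score is $O_P(1)$. As $0<p<1$, the threshold $\tau_l$ applied in layer $l$ is $O_P(1)$ under either ranking.

\paragraph{Neurons that respond to one input.}
Let $U_1=\{j:z^1_j(x)\in[1,2]\}$. For $l\ge2$, let $U_l$ be the set of neurons $i$ with
\[
z^l_i(x)\in[1,2],\qquad z^l_i(x_a)<0\ \text{ for }a\ne b,\qquad u_i:=\operatorname{sign}(\chi_b)\,g^l_i(x)\in[1,2].
\]
There is a constant $\rho>0$ such that whp $|U_l|\ge\rho n$ for all $l$. For $l=1$ this is the law of large numbers. For $l\ge2$, the $z^l_i$ are conditionally i.i.d.\ Gaussian with covariance tending to $\Sigma^{l-1}\succ0$. Given the forward pass and $\tilde\delta^{l+1}$, the $\tilde g^l_i(x)$ are i.i.d.\ centred Gaussians, and their variance tends to $\Gamma^{l+1}_{bb}>0$ by \eqref{eq:bwd}. So for each sign, a positive fraction of the neurons meet the first two conditions and have $\pm\tilde g^l_i(x)\in[\frac43,\frac53]$. By \eqref{eq:dec}, all but $O_P(1)$ of them have $\pm g^l_i(x)\in[1,2]$.

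\paragraph{Their retained weights have non-negative mean.}
Fix $l\ge2$ and abbreviate $W=W^l$, $M=M^l$, $R=R^l$, $\tau=\tau_l$ and $h_j=h^{l-1}_j(x)$. For $i\in U_l$, the score \eqref{eq:score} is $W_{ij}(u_ih_j+R_{ij})$. If $h_j=0$, then $\partial\cL/\partial W_{ij}$ vanishes in a neighbourhood of $\theta$, so this score is exactly zero. Let $\varphi$ be the standard normal density. Put $Y_{ij}=\varphi(\tau/(u_ih_j))$ if $h_j>0$, and $Y_{ij}=0$ otherwise. We claim that
\begin{equation}\label{eq:mean}
\big\|(W\odot M-Y)_{U_l\times[n]}\big\|=o_P(n).
\end{equation}

For fixed $t$, the matrix with entries $W_{ij}\one\{W_{ij}>t\}-\varphi(t)$ has i.i.d.\ centred sub-Gaussian entries, and hence norm $O_P(\sqrt n)$. This bounds all its submatrices at once, including those chosen by looking at $\theta$. The same argument applied to $\one\{|W_{ij}-t|\le2\epsilon\}$ shows that every submatrix with $k$ entries contains at most $2\epsilon k+O_P(n^{3/2})$ weights within $2\epsilon$ of $t$.

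Fix a small $\epsilon>0$ and work on the event $|\tau|\le1/\epsilon$. Whp, at most $C\epsilon n$ columns have $0<h_j<\epsilon$ or $h_j>1/\epsilon$. Call their entries exceptional. Partition $U_l$, and the columns with $h_j\in[\epsilon,1/\epsilon]$, into boundedly many classes by the values of $u_i$ and $h_j$. Do this so that, on each block, $\tau/(u_ih_j)$ is within $\epsilon$ of one point $t$ of a deterministic finite grid. For large $n$, we have $M_{ij}=\one\{W_{ij}>t\}$ on that block unless $|W_{ij}-t|\le2\epsilon$ or $|R_{ij}|>n^{-1/4}$. Call these entries exceptional too.

The columns with $h_j=0$ form one more block, on which all scores vanish. Implement tie-breaking with i.i.d.\ uniform variables $\omega_{ij}$. The retained entries of this block are those with $\omega_{ij}\le t_0$, for some random $t_0\in[0,1]$. Round $t_0$ to a grid point $t$ within $\epsilon$. The matrix $W_{ij}\one\{\omega_{ij}\le t\}$ is centred and has norm $O_P(\sqrt n)$. Call the entries with $|\omega_{ij}-t|\le\epsilon$ exceptional.

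Whp there are at most $C\epsilon n^2$ exceptional entries in total, and $\sum_{ij}W_{ij}^4\le4n^2$. By Cauchy--Schwarz they contribute at most $C\epsilon^{1/4}n$ in Frobenius norm. Replacing $\varphi(t)$ by $Y_{ij}$ costs at most $\epsilon n$, and the boundedly many centred blocks contribute $O_P(\sqrt n)$. Letting $\epsilon\to0$ proves \eqref{eq:mean}.

\paragraph{Growth through the layers.}
Let $\hat h^l$ be the activations of the pruned network, and put $w^l=n^{-(l-1)/2}\hat h^l(x)$. Then
\[
w^l=\sigma\big((W^l\odot M^l)w^{l-1}/n\big),\qquad\|w^l\|_n=O_P(1).
\]
Let $\mu_l=\frac1n\sum_{i\in U_l}w^l_i$, so that $\mu_1\ge\rho$ whp. Both $Y$ and $w^{l-1}$ are non-negative. On $U_l\times U_{l-1}$ we have $u_ih_j\ge1$, and hence $Y_{ij}\ge\varphi(\tau_l)$. Using $\sigma(z)\ge z$ and \eqref{eq:mean},
\[
\mu_l\ge\frac1{n^2}\sum_{i\in U_l}\sum_jY_{ij}w^{l-1}_j-o_P(1)\ge\rho\,\varphi(\tau_l)\,\mu_{l-1}-o_P(1).
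\]
Since $\tau_l=O_P(1)$, induction shows that $\mu_L$ is bounded away from zero in probability. The output layer alone contributes $\|\hat h^L(x)\|_n^2\ge n^{L-1}\mu_L^2$ to the entry $(b,b)$ of the kernel of the pruned network. \qed

\end{document}
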